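# A short proof of NP-hardness for interval data minmax regret spanning trees and paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averbakh and Lebedev showed that finding a minmax regret spanning tree is NP-hard when every edge length ranges over $[0,1]$. We give a shorter proof by a direct reduction from the independent set problem. The network has a node adjacent to all others, and the main step uses only the absence of triangles and 4-cycles in a tree. We also shorten their proof that finding a minmax regret path is NP-hard when all interval bounds are 0 or 1. One argument covers undirected networks and layered directed networks.

*Keywords:* Minmax regret; Spanning tree; Central tree; Shortest path; NP-hardness

## 1. Introduction

In a minmax regret problem, a solution is chosen before the costs are known, and it is judged by the largest amount by which it can miss the optimum. See [9] for background. In the interval data model for networks, each edge length varies independently within a given interval.

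Averbakh and Lebedev [2] established the following three results, which we prove here in full.

1. The spanning tree problem is NP-hard with the interval $[0,1]$ on every edge.
2. The undirected shortest path problem is NP-hard with all interval bounds in $\{0,1\}$.
3. With the same bounds, the shortest and longest path problems are NP-hard on layered, and hence acyclic, directed networks.

Their algorithm for networks with few uncertain edges is not discussed here.

Result (1) has several proofs. The problem is equivalent to the central tree problem, whose hardness is due to Bezrukov et al. [3]. Aron and Van Hentenryck [1] also obtained (1). Lee et al. [10] proved an inapproximability bound by a reduction from independent set, and Kasperski and Zieliński [8] improved the bound by a reduction from 3-dimensional matching. We compare our argument in detail with those of [2,8]; for [3,10] we rely on the account in [8].

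The proofs in [2,8] count the components that remain when the edges of a spanning tree are deleted. Both attach nodes representing triples to a large clique, and both use a 4-cycle to show that isolated triples are disjoint. In [2] the cycle comes from duplicating each element. In [8], the closest argument to ours, it passes through an extra node adjacent to the triples. Both proofs must then deal with trees whose deletion disconnects the clique. They determine how the clique can split, trace the remaining nodes, and bound the number of components separately in that case.

We keep the component count and the 4-cycle from these papers, but join the extra node to *every* other node. A triangle through that node then replaces the whole analysis of the clique. The shapes of the components never have to be determined, because an arbitrary representative of each will do. No exceptional trees or small instances need separate treatment.

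For (2) and (3) the gain is smaller. We use the reduction of [2], with identical connections between all consecutive blocks and a shorter counting argument. The only outside results used in our proofs are the NP-completeness of the independent set and Hamiltonian path problems.

## 2. Preliminaries

Consider a network $G=(V,E)$ in which each edge $e$ carries an interval $[c_e^-,c_e^+]$. A *scenario* $s$ assigns to each edge a length $c_e^{(s)}$ in its interval. Let $A$ be a family of feasible subsets of $E$. For $X\in A$, put

$$F_s(X)=\sum_{e\in X}c_e^{(s)},\qquad Z(X)=\max_s\,\max_{Y\in A}\,\bigl(F_s(X)-F_s(Y)\bigr).$$

**Problem ROB.** Find $X\in A$ with the smallest worst-case regret $Z(X)$.

Let $s_X$ be the scenario with upper bounds on $X$ and lower bounds elsewhere. In the difference $F_s(X)-F_s(Y)$, edges of $X\setminus Y$ count positively, edges of $Y\setminus X$ count negatively, and no other edges contribute. Hence $s_X$ maximizes this difference for every $Y$, which gives the standard formula

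$$Z(X)=F_{s_X}(X)-\min_{Y\in A}F_{s_X}(Y). \tag{1}$$

Our reductions show that it is NP-hard to decide whether $\min_X Z(X)$ is at most a given integer. For the problems below, (1) can be evaluated in polynomial time, so finding an optimal $X$ is NP-hard too.

## 3. The minmax regret spanning tree problem

Let $G$ be connected and undirected, and let $A$ consist of its spanning trees. As in [2], we call this case **Problem ROB.TREE**.

**Theorem 1.** *Problem ROB.TREE is NP-hard on simple graphs in which every edge has the interval $[0,1]$.*

**Corollary.** *Problem ROB.TREE is NP-hard in the strong sense.*

We reduce from the following NP-complete problem [6].

**Problem P1** (Independent set). The input is a simple graph $H=(N,L)$ and an integer $k$.

**Question.** Is $\alpha(H)\geqslant k$, where $\alpha(H)$ is the largest number of pairwise nonadjacent nodes of $H$?

**Proof of Theorem 1.** Regard the edges of $H$ as two-element sets, and let

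$$W=\{\{v\}: v\in N\}\cup L.$$

The nodes of $G$ are the members of $W$ and a root $r$. Join two distinct members of $W$ if they intersect, and join $r$ to every member of $W$. Give each edge the interval $[0,1]$.

Every spanning tree of $G$ has $|W|$ edges, so (1) becomes

$$Z(X)=|W|-\mu(X),\qquad\text{where }\ \mu(X)=\min_{Y\in A}|X\cap Y|.$$

**Statement 1.** *Some spanning tree $X$ has $\mu(X)\geqslant\alpha(H)$.*

Let $I$ be a maximum independent set of $H$. For each $v\in I$, take the star formed by all edges of $G$ at the node $\{v\}$. No member of $W$ contains two elements of $I$, so any two of these stars share only the node $r$. Their union is therefore acyclic and extends to a spanning tree $X$. Every spanning tree $Y$ contains an edge of each star, so $|X\cap Y|\geqslant|I|$.

**Statement 2.** *Every spanning tree $X$ has $\mu(X)\leqslant\alpha(H)$.*

Give each component of $(V,E\setminus X)$ its own color. Then every edge of $G$ whose ends have different colors belongs to $X$. Form $P\subseteq W$ by choosing one node of each color other than the color of $r$. Adding the edges $(r,u)$, $u\in P$, to $E\setminus X$ gives a connected spanning subgraph. Any spanning tree of this subgraph shares at most $|P|$ edges with $X$, so $\mu(X)\leqslant|P|$.

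We claim that no $x\in W$ intersects two members of $P$. If $x$ intersects $u\in P$, then $x$ has the color of $u$ or of $r$, since otherwise $X$ would contain the triangle $(r,u,x,r)$. So if $x$ intersected distinct $u,w\in P$, it would have the color of $r$, and $X$ would contain the 4-cycle $(r,u,x,w,r)$. This proves the claim.

Now pick an element $v_u\in u$ for each $u\in P$. For distinct $u,w\in P$, the set $\{v_u,v_w\}$ intersects both $u$ and $w$, so it is not in $W$. In other words, $v_u$ and $v_w$ are distinct and nonadjacent in $H$. Hence $|P|\leqslant\alpha(H)$, and Statement 2 follows.

Together the two statements give

$$\min_{X\in A}Z(X)=|W|-\alpha(H).$$

Thus Problem P1 has answer "Yes" exactly when some spanning tree has $Z(X)\leqslant|W|-k$. The graph $G$ is simple, connected, and constructible in polynomial time. $\square$

**Remark.** The graph $G-r$ is known as the middle graph of $H$ [7]. Using nodes for edges to turn independence into a distance condition is a familiar device; compare [4,5].

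## 4. The minmax regret shortest path problem

Now let $A$ consist of the simple paths from a given node $a$ to a given node $b$. In a directed network the paths must respect the directions. This case is **Problem ROB.PATH**. A directed network is *layered* if its nodes can be split into a sequence of blocks so that every arc leads from one block to the next.

**Theorem 2.** *Problem ROB.PATH with all interval bounds in $\{0,1\}$ is NP-hard, both on undirected networks and on layered directed networks.*

**Corollary.** *In both settings, Problem ROB.PATH is NP-hard in the strong sense.*

Following [2], we reduce from another NP-complete problem [6].

**Problem P2** (Hamiltonian path). The input is a simple graph $H=(N,L)$ with $p$ nodes.

**Question.** Is there a simple path in $H$ through all $p$ nodes?

**Proof of Theorem 2.** The nodes of $G$ are $a$, $b$, and copies $v_1,\dots,v_{2p}$ of each $v\in N$. The edges are:

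1. $(a,v_1)$ and $(v_{2p},b)$ for $v\in N$, with interval $[0,0]$;
2. *vertical* edges $(v_i,v_{i+1})$ for $v\in N$ and $1\leqslant i<2p$, with interval $[0,1]$;
3. *diagonal* edges $(v_i,w_{i+1})$ and $(w_i,v_{i+1})$ for $\{v,w\}\in L$ and $1\leqslant i<2p$, with interval $[1,1]$.

In the directed case, orient each edge as written, which makes $G$ layered. The rest of the proof applies to both cases. Call the path $(a,v_1,\dots,v_{2p},b)$ the *$v$-tunnel*.

**Statement 3.** *$H$ has a Hamiltonian path if and only if $Z(X)\leqslant 2p-2$ for some $X\in A$.*

For $X\in A$, let $d$ count its diagonal edges and let $k_v$ count its vertical edges in the $v$-tunnel. Under $s_X$, the path $X$ has length

$$\ell=d+\sum_{v\in N}k_v\geqslant 2p-1,$$

because it must get from index $1$ to index $2p$. In the same scenario the $v$-tunnel has length $k_v$. Every path in $A$ that is not a tunnel contains a diagonal edge, so its length is at least 1.

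If $(x^1,\dots,x^p)$ is a Hamiltonian path of $H$, take

$$X=(a,x^1_1,x^1_2,x^2_3,x^2_4,\dots,x^p_{2p-1},x^p_{2p},b).$$

Here $\ell=2p-1$ and every $k_v$ equals 1. All paths in $A$ therefore have length at least 1 under $s_X$, and (1) gives $Z(X)\leqslant 2p-2$.

Conversely, suppose $Z(X)\leqslant 2p-2$. Comparing $X$ with the $v$-tunnel gives $\ell-k_v\leqslant 2p-2$, so $k_v\geqslant1$ for every $v$. Fixing any $v$, we obtain

$$d+(p-1)\leqslant d+\sum_{w\neq v}k_w=\ell-k_v\leqslant 2p-2,$$

so $d\leqslant p-1$. Read the diagonal edges of $X$ in order and drop the indices. This gives a walk in $H$ with at most $p-1$ edges. The walk visits all $p$ nodes, since every $k_v$ is positive, so it is a Hamiltonian path.

This proves Statement 3. Since $G$ is constructible in polynomial time, the theorem follows. $\square$

In the longest path version, the regret of $X$ under a scenario is the length of a longest $a$–$b$ path minus the length of $X$.

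**Theorem 3.** *Finding a minmax regret longest path is NP-hard on layered directed networks with all interval bounds in $\{0,1\}$.*

**Proof.** In the directed network above, replace each interval $[c_e^-,c_e^+]$ by $[1-c_e^+,1-c_e^-]$. Replacing every length $c$ by $1-c$ is a bijection from the old scenarios to the new ones. Each $a$–$b$ path $X$ has $2p+1$ arcs, so its length changes from $F_s(X)$ to $2p+1-F_s(X)$. Its longest path regret in the new scenario thus equals its shortest path regret in the old one, and Statement 3 applies. $\square$
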